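# On the Optimal Rate of Bernoulli Factories: Divergence Ratio and Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli factory turns flips of a coin with unknown bias $p$ into exact flips of a coin with bias $f(p)$. In 2005, Nacu and Peres asked whether, for $p$ in a closed interval $J$, the number of outputs per input can approach the entropy ratio $H(p)/H(f(p))$. They proposed $f(p)=p^2$ as a test case. This paper answers the question for every continuous $f$. We show that the optimal number of inputs per output is

$$T(p)=\max\Big\{\frac{H(f(p))}{H(p)},\ \sup_{p'\in J\setminus\{p\}}\frac{D(f(p)\,\|\,f(p'))}{D(p\,\|\,p')}\Big\},$$

where $D$ is the Kullback–Leibler divergence. No factory does better at any $p$. One factory attains this cost at almost every $p$, and at every $p$ if $f$ is continuously differentiable. Where $T(p)$ is finite, it can be approached if and only if $f$ is asymptotically affine at $p$. In particular, the entropy ratio is out of reach for $p^2$ on every interval, yet is attained for many nonconstant functions. The proofs rest on a conditional moment-generating-function identity that Suk and Duan used to study step sizes in reinforcement learning.

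## 1 Introduction

Von Neumann [18] showed how to obtain a fair coin from a coin of unknown bias $p$. Keane and O'Brien [8] determined which other biases $f(p)$ can be simulated exactly. On a closed interval $J\subset(0,1)$, every continuous $f:J\to(0,1)$ can be. Such procedures are called Bernoulli factories, and they are used in exact Monte Carlo methods [10] and mechanism design [1].

Much less is known about their efficiency over a long run. Among the open problems that close their paper, Nacu and Peres [15] define the *rate* of a factory as the limiting expected number of outputs per input. The rate cannot exceed $H(p)/H(f(p))$. Given $J$ and a continuous $f$, they ask whether there are factories with rates arbitrarily close to this bound, uniformly over $J$. The answer is yes for constant $f$ [2, 9, 16], and trivially for $p$ and $1-p$. To our knowledge, neither a criterion for a positive answer nor a formula for the best rate has been given. The difficulty is exactness: every output word, however unlikely, must have the right probability for a continuum of biases at once.

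Our approach comes from Suk and Duan's analysis of reinforcement learning with verifiable rewards [17]. There, a response of random length receives a binary reward. They express the change in the log-odds of success through the log moment-generating functions (MGFs) of the log-likelihood change, conditioned on each outcome. They then control these functions by the length of the response. A factory likewise reads a word of random length and returns an outcome. Here, however, the law of the outcome is prescribed, so the same identity can be solved for the length. The contributions are:

- **Exact rate formula:** The optimal rate is $1/T(p)$ almost everywhere for continuous $f$, and everywhere for $f\in C^1$.
- **Sharp regularity threshold:** A positive rate $1/T(p)$ can be approached precisely at the points where $f$ is *flat*, a condition slightly weaker than differentiability.
- **Answer to the Nacu–Peres question:** We give a necessary and sufficient condition on a continuous $f$ for the entropy ratio to be approachable.
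- **Closed forms:** We compute the optimal rate for $p^2$ and for the linear functions $\kappa p$ with $\kappa>1$.

### 1.1 Related Works

Most work on efficiency concerns a single output. Nacu and Peres [15] and Holtz, Nazarov and Peres [5] relate the tail of the running time to the smoothness of $f$. Huber [6] finds the expected cost for linear $f$ up to constant factors. Mendo [12] uses the sequential Cramér–Rao inequality to bound the expected cost below by the Fisher ratio $f'(p)^2p(1-p)/\{f(p)(1-f(p))\}$. This is the limit of our divergence ratio as $p'\to p$. It is strictly below the true cost already for $p^2$ (Section 5).

In the comparison of statistical experiments, exact conversion between large samples of fixed size is governed by families of Rényi divergences. This is proved for two parameter values in [14] and for finitely many in [3]. For two values and a Brownian signal, Morris and Strack [13] express the cost of sequential implementation through expected log-likelihood ratios. Approximate local conversion belongs to Le Cam's theory [11]. These results do not provide exact conversion over a continuum of parameters.

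Several of our tools are classical. The first lower bound is a change of measure in the manner of Wald [19]. Sampling from successive residuals goes back to [8], and extracting randomness from the order of the flips goes back to Elias [2]. The new parts are the matching exact construction and the flatness criterion.

## 2 Problem Set-Up

**Coins.** Fix $J=[a,b]$ with $0<a<b<1$, and a continuous $f:J\to(0,1)$. Under $\mathbb P_p$, the input flips are i.i.d. Bernoulli$(p)$. We write $H$ for the binary entropy and $D(p\|p')$ for the binary Kullback–Leibler divergence, both in nats.

**Factories.** A *factory* maps each finite input word to a finite output word, so that extending the input extends the output. For every $p\in J$, the output must almost surely be infinite and be i.i.d. Bernoulli$(f(p))$. The flips are the only source of randomness, and computation is not charged.

Let $M_n$ be the number of outputs after $n$ flips, and let $N_m=\min\{n:M_n\ge m\}$. The *lower* and *upper rates* are

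$$\underline R(p)=\liminf_{n\to\infty}\frac{\mathbb E_pM_n}{n},\qquad \overline R(p)=\limsup_{n\to\infty}\frac{\mathbb E_pM_n}{n}.$$

When they agree, their common value is the rate of [15].

**Samplers.** An *$m$-sampler* reads flips up to an almost surely finite stopping time $N$. It returns a word $W\in\{0,1\}^m$, determined by those flips, whose letters are i.i.d. Bernoulli$(f(p))$ for every $p\in J$. The first $m$ outputs of a factory form an $m$-sampler. Conversely, running samplers one after another on fresh flips gives a factory.

**Objective.** We ask which rates are achievable, and whether one factory can achieve them for all $p$ together.

## 3 Block-Level Analysis

We first study the cost of one block of $m$ outputs. Section 4 assembles blocks into a stream.

### 3.1 Key Ingredients: Divergence Ratio and Flatness

**Conditional MGFs.** Fix $p,p'\in J$. Consider $n$ flips with $k$ heads, and $m$ outputs with $s$ heads. When the bias moves from $p$ to $p'$, their log-likelihoods change by

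$$\begin{aligned}\Delta L_n&=-nD(p\|p')+(k-np)\{\operatorname{logit}p'-\operatorname{logit}p\},\\ \Delta\ell&=-mD(f(p)\|f(p'))+(s-mf(p))\{\operatorname{logit}f(p')-\operatorname{logit}f(p)\}.\end{aligned}\tag{1}$$

Summing over the stopped input words that produce a given output shows that every sampler satisfies

$$\log\mathbb E_p\big[e^{\Delta L_N}\mid W\big]=\Delta\ell.\tag{2}$$

For $m=1$, subtracting the two cases of (2) gives the log-odds identity of [17]. We mostly use a truncated form. For every $n$ and every function $\psi$,

$$\mathbb E_p\big[\psi(W)e^{\Delta L_n};\,N\le n\big]=\mathbb E_{p'}\big[\psi(W);\,N\le n\big].\tag{3}$$

This holds because $\psi(W)\mathbf 1\{N\le n\}$ depends only on the first $n$ flips.

**Divergence Ratio.** Comparing the leading terms in (1) suggests the cost

$$T(p)=\max\Big\{\frac{H(f(p))}{H(p)},\ \sup_{p'\in J\setminus\{p\}}\frac{D(f(p)\|f(p'))}{D(p\|p')}\Big\}\in(0,\infty].\tag{4}$$

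We call the supremum the *Divergence Ratio*. It depends on all of $J$, including biases far from the true one.

**Flatness.** In analogy with the $\beta$-numbers of Jones [7], put

$$\beta(p,r)=\frac1r\,\inf_{c\in\mathbb R}\ \sup_{p'\in J,\ |p'-p|\le r}\big|f(p')-f(p)-c(p'-p)\big|.$$

We say that $f$ is *flat at $p$* if $\beta(p,r)\to0$ as $r\to0$. A function is flat wherever it is differentiable, and it is not flat at a corner. The best slope $c$ may drift with $r$, so flatness does not imply differentiability.

A set $S\subset J$ is *regular* if $T$ is bounded on $S$ and $\sup_{p\in S}\beta(p,r)\to0$. A single flat point with $T(p)<\infty$ forms a regular set. If $f\in C^1$, then $J$ itself is regular.

### 3.2 Main Findings

The proofs are in Appendices B–D.

**Theorem 1 (Exact Blocks at the Threshold Cost).** *Fix $B\ge1$ and $\varepsilon,\eta\in(0,\frac12]$. There is a sequence of $m$-samplers, $m\ge1$, with the following properties.*

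*(a) **(Typical cost)** Let $S$ be regular with $T\le B$ on $S$. For all large $m$,*

$$\sup_{p\in S}\ \mathbb P_p\big(N>(T(p)+3\varepsilon)m\big)\le3\eta.$$

*(b) **(Tail)** There are $C,c>0$, depending only on $J,f,B$, such that whenever $T(p)\le B$, $m\ge1$ and $z\ge1$,*

$$\mathbb P_p(N>zm)\le C\eta^{-6}z^{-c}+e^{-cm}.$$

These samplers are exact on all of $J$, including points where $f$ is rough.

**Sketch of Proof.** We first sample the number of heads in the output. We allow this step to fail, and in return need only an inequality in (2): no count may be produced too often under any $p'$. For $p'$ near $p$, flatness lets us couple the input and output counts as correlated Gaussians. For distant $p'$, the Divergence Ratio gives $\Delta L_n\le\Delta\ell$ on the whole support of the coupling.

After a failure, we sample from the missing mass in rounds of geometrically growing length. Finally, the order of the input flips supplies the order of the outputs. The count and the order of the same flips serve separate purposes, which explains why (4) is a maximum rather than a sum.

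Both the cost $T(p)$ and the flatness hypothesis are necessary.

**Theorem 2 (Failure Below the Threshold or Without Flatness).** *Fix $p\in J$.*

*(a) If $0<\tau<T(p)$, there is $c>0$ such that $\mathbb P_p(N\le\tau m)\le3e^{-cm}$ for every $m$ and every $m$-sampler.*

*(b) Suppose that for some $\tau\in(0,\infty)$ there is a sequence of $m$-samplers, $m\geq1$, with $\mathbb P_p(N\le\tau m)\to1$. Then $f$ is flat at $p$.*

**Intuition for the Flatness Condition.** Zoom in on $p$ at scale $m^{-1/2}$. The standardized input and output counts become Gaussians $X$ and $Y$, and $f$ becomes a function $g$. Identity (2) becomes

$$\log\mathbb E[e^{hX}\mid Y]=\tfrac12h^2+g(h)Y-\tfrac12g(h)^2.$$

The left side is convex in $h$, while $Y$ takes arbitrarily large values of both signs. Hence $g$ is both convex and concave.

## 4 Stream-Level Analysis

The tail in Theorem 1(b) need not be integrable, so repeating a block of fixed size would not suffice. We let the blocks grow geometrically, which makes old delays negligible.

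**Theorem 3 (Optimal Rate).** *Let $f:J\to(0,1)$ be continuous, and put $R^\star(p)=1/T(p)$, with $1/\infty=0$.*

*(a) **(Upper bound)** Every factory satisfies $\overline R(p)\le R^\star(p)$ for all $p\in J$.*

*(b) **(Flat points)** For each $\varepsilon>0$, one factory satisfies $\underline R(p)\ge R^\star(p)-\varepsilon$ at all points where $f$ is flat.*

*(c) **(Other points)** If $R^\star(p)>0$ and $f$ is not flat at $p$, the supremum of $\underline R(p)$ over all factories is strictly less than $R^\star(p)$.*

*(d) **(Attainment)** There is a factory whose rate exists and equals $R^\star(p)$ for Lebesgue-almost every $p\in J$. If $f\in C^1$, there is one for which this holds at every $p\in J$.*

**Implications for the Nacu–Peres Question.** Say that the entropy ratio is *approachable* if, for each $\varepsilon>0$, some factory has $\underline R(p)\ge H(p)/H(f(p))-\varepsilon$ for all $p\in J$.

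**Corollary 1 (When Entropy Is the Only Obstacle).** *The entropy ratio is approachable if and only if $f$ is flat at every point of $J$ and*

$$\frac{D(f(p)\|f(p'))}{H(f(p))}\le\frac{D(p\|p')}{H(p)}\qquad\text{for all }p,p'\in J.\tag{5}$$

*If $f\in C^1$ satisfies (5), one factory has rate exactly $H(p)/H(f(p))$ throughout $J$.*

*Proof.* Condition (5) says that $R^\star$ equals the entropy ratio. Necessity follows from Theorem 3(a) and (c), sufficiency from (b), and the last claim from (d). ∎

## 5 Numerical Examples

For $f\in C^1$, differentiating in $p'$ gives

$$D(p\|p')=\int_p^{p'}\frac{v-p}{v(1-v)}\,dv,\qquad D(f(p)\|f(p'))=\int_p^{p'}\theta(v)\,\frac{v-p}{v(1-v)}\,dv,$$

where

$$\theta(v)=f'(v)\cdot\frac{f(v)-f(p)}{v-p}\cdot\frac{v(1-v)}{f(v)(1-f(v))}.$$

Each ratio of divergences in (4) is therefore a weighted average of $\theta$. If $\theta$ is increasing, the supremum is the value at $p'=b$, read as a limit when $p=b$. It is then at least $\theta(p)$.

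### 5.1 Squaring a Coin

For $f(p)=p^2$, the function $\theta(v)=2(v+p)/(1+v)$ is increasing, and $\theta(p)=4p/(1+p)>2p$. The entropy term is below $2p$, because

$$2pH(p)-H(p^2)=(1-p)\big\{(1-p)\log(1-p)+(1+p)\log(1+p)\big\}>0.$$

So the entropy ratio is approached at no point of any interval, and

$$T(p)=\frac{D(p^2\|b^2)}{D(p\|b)}.$$

The table lists flips per output for $J=[\frac14,\frac34]$. The naive method flips once, and flips again only after a head.

| $p$ | Entropy bound | Fisher bound | Optimal cost $T(p)$ | Naive cost $1+p$ |
|---|---|---|---|---|
| 1/4 | 0.416 | 0.800 | **1.051** | 1.250 |
| 1/2 | 0.811 | 1.333 | **1.401** | 1.500 |
| 3/4 | 1.219 | 1.714 | **1.714** | 1.750 |

As $b\to1$, the optimal cost tends to the naive one.

### 5.2 Further Functions

**Linear functions.** Let $f(p)=\kappa p$ with $\kappa>1$ and $\kappa b=1-\delta<1$. Then $\theta(v)=\kappa(1-v)/(1-\kappa v)$ is increasing and exceeds $\kappa$. Concavity gives $H(\kappa p)\le\kappa H(p)$. Hence $T(p)=D(\kappa p\|\kappa b)/D(p\|b)$. This equals $(\kappa-1+\delta)/\delta$ at $p=b$, but at a fixed $p$ it grows only like $\log(1/\delta)$.

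**A positive case.** Let $f(p)=2p(1-p)$ on $[\frac14,\frac34]$. Then $\theta(v)=2(1-2v)(1-v-p)/(1-f(v))\le1$, and $H(f(p))\ge H(p)$. So (5) holds and the entropy ratio is attained. At $p=\frac12$ the rate is $1$, twice that of taking the parity of two flips.

**A corner.** Let $f(p)=\frac12+\frac14|p-\frac12|$ on the same interval. Here $H(f(p))\ge H(p)$, and (6) below shows that the Divergence Ratio is at most $1$. The entropy ratio can therefore be approached at every point except $p=\frac12$.

## 6 Discussion and Future Directions

A long stream of exact coins is limited by two resources: entropy, and the power to distinguish the true bias from each alternative in $J$. At flat points there is no further constraint.

Three questions remain. First, on the null set where $T$ is finite and $f$ is not flat, we prove a strict loss but do not compute it. Second, our construction economizes on flips and makes no attempt to economize on computation. Third, with several input coins one expects the Divergence Ratio to become a linear program over the sampling proportions.

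## Appendix A: Background and Derivations

**Divergence bounds.** We use the standard inequalities

$$2(u-v)^2\le D(u\|v)\le\frac{(u-v)^2}{v(1-v)}.\tag{6}$$

They show that $T$ is bounded when $f$ is Lipschitz. They also show that, with $C=C(J,B)$,

$$T(p)\le B\quad\Longrightarrow\quad|f(p')-f(p)|\le C|p'-p|\ \text{ for all }p'\in J.\tag{7}$$

**Draws.** A known law on $q$ points can be sampled exactly with at most $\log_2q+2$ fair bits on average [9]. Von Neumann's method yields a fair bit from $1/\{p(1-p)\}$ fresh flips on average. We call the combination a *draw*. Its result is independent of the past given the law being sampled, and its expected cost is at most $C(1+\log q)$ flips.

**Tightness.** For any sampler, $\mathbb P_p(N>n)$ is a polynomial in $p$ that decreases to $0$ on $J$ as $n\to\infty$. By Dini's theorem, the convergence is uniform.

**Attempts and residuals.** A *target* is a family $U=(U_p)_{p\in J}$ of strictly positive laws on $\{0,\dots,m\}$ that is continuous in $p$. Our initial target is the binomial law $Q_p=\mathrm{Bin}_{m,f(p)}$.

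An *attempt of length $n$* reads at most $n$ flips and then uses one draw, either to return a value $s$ or to fail. The flips spent on the draw do not count toward the length. The attempt returns $s$ with probability

$$A_p(s)=\sum_{w\in\{0,1\}^n}\mathbb P_p(w)K(w,s),\qquad K\ge0,\quad\sum_sK(w,s)\le1.$$

Write $|A_p|=\sum_sA_p(s)$. If $A_p(s)<U_p(s)$ for all $p\in J$ and all $s$, the *residual*

$$U'_p=\frac{U_p-A_p}{1-|A_p|}$$

is again a target. Running the attempt, and sampling $U'_p$ from fresh flips upon failure, samples $U_p$ exactly.

**A fallback for any target.** This is the argument of [8]. Let $u$ be the point of $J$ nearest to the frequency of heads in $n$ flips. Then $\mathbb E_pU_u(s)\to U_p(s)$ uniformly on $J$. For large $n$, the attempt $A_p=\frac12\mathbb E_pU_u$ therefore satisfies $A<U$, and it succeeds with probability $\frac12$. Repeat this with the successive residuals. The procedure stops almost surely and samples $U_p$ exactly.

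## Appendix B: Proofs of Achievability Guarantees

In this appendix, $C,c,C_1,C_2$ are positive constants that depend only on $J,f,B$.

### B.1 Block-Level Analysis (Proof of Theorem 1)

We need three lemmas, which are proved in Appendix C. A *counting attempt* is one that reads exactly $n$ flips and uses only their number of heads. The first lemma builds such an attempt for a given $p$.

**Lemma 1.** *Let $S$ be regular with $T\le B$ on $S$. Fix $\varepsilon,\eta\in(0,\frac12]$ and $L_0\ge1$. For all large $m$ and every $p\in S$, there is a counting attempt of length $\lceil(T(p)+\varepsilon)m\rceil$ such that*

- *$A_{p'}(s)\le(1-\eta)Q_{p'}(s)$ for all $p'\in J$ and all $s$;*
- *$|A_{p'}|\ge1-2\eta$ for all $p'\in J$ with $|p'-p|\le L_0/\sqrt m$.*

The other two lemmas concern how fast a target can decrease away from $p$. Let $\lambda_U(p,s)$ be the least $\lambda\in[0,\infty]$ such that

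$$U_{p+t}(s)\ge U_p(s)\,e^{-\lambda|t|-\lambda^2t^2}\qquad\text{whenever }p+t\in J\setminus\{p\}.$$

Put $\Lambda_U(p)=\sum_sU_p(s)\lambda_U(p,s)$.

**Lemma 2.** *Let $\eta\in(0,\frac12]$. If an attempt of length $n\geq1$ satisfies $A\le(1-\eta)U$ on $J$, its residual satisfies*

$$\Lambda_{U'}(p)\le C_1\eta^{-3}\big(\Lambda_U(p)+\sqrt n\big)\qquad\text{for all }p\in J,$$

*where $C_1\ge1$ depends only on $J$.*

**Lemma 3.** *For every target $U$ and every $n\ge1$, there is an attempt of length $2n$ with $A\le\frac12U$ on $J$. It satisfies $|A_p|\ge e^{-12}$ at every $p$ with $\Lambda_U(p)\le\sqrt n/4$.*

The sampler has three stages.

**Stage 1: the main attempt.** Read $\lceil\varepsilon m\rceil$ flips, and let $u$ be the point of $J$ nearest to their frequency of heads. Put $L_1=(\varepsilon\eta)^{-1/2}$. Call a counting attempt of length $n$ *admissible for $u$* if

1. $\big(H(f(u))/H(u)+\varepsilon/2\big)m\le n\le(B+2)m$;
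2. $A_{p'}\le(1-\eta)Q_{p'}$ for all $p'\in J$;
3. $|A_{p'}|\ge1-2\eta$ for all $p'\in J$ with $|p'-u|\le L_1/\sqrt m$.

Run a shortest admissible attempt on fresh flips. If none exists, set $n=0$ and fail.

Condition 2 is preserved when we average over $u$. So Stage 1 as a whole is an attempt of length $\lceil(B+3)m\rceil$ that is dominated by $(1-\eta)Q$ on $J$. Let $U^{(1)}$ be its residual.

Suppose $T(p)\le B$. By (1), (6) and (7), we have $\lambda_Q(p,s)\le C(|s-mf(p)|+\sqrt m)$, and hence $\Lambda_Q(p)\le C\sqrt m$. Lemma 2 then gives

$$\Lambda_{U^{(1)}}(p)\le C_2\eta^{-3}\sqrt m.\tag{8}$$

**Stage 2: repair after a failure.** Put $\Gamma=\lceil64C_1\rceil$ and $n_j=\Gamma^{2(j-1)}\lceil16C_2^2\eta^{-6}\rceil m$. In round $j=1,\dots,m$, run the attempt of Lemma 3 for $U^{(j)}$ and $n_j$. Call its residual $U^{(j+1)}$. Stop at the first success. If all $m$ rounds fail, sample $U^{(m+1)}$ by the fallback.

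For every $p\in J$, Stages 1 and 2 stop almost surely and return a value $s$ with law exactly $Q_p$.

**Stage 3: ordering the outputs.** Let $k$ be the number of heads among the $n$ flips of the counting attempt. Put $I_{\rm in}=\binom nk$ and $I_{\rm out}=\binom ms$. Let $V\in\{0,\dots,I_{\rm in}-1\}$ be the lexicographic rank of those flips among the words with $k$ heads. So far only $k$ has been used, so $V$ is uniform given $(u,k,s)$.

If $V<I_{\rm out}\lfloor I_{\rm in}/I_{\rm out}\rfloor$, return the word of rank $V\bmod I_{\rm out}$ among the words of length $m$ with $s$ heads. Otherwise choose such a word uniformly by a draw. The second case has conditional probability at most $I_{\rm out}/I_{\rm in}$. In both cases the output is uniform given $s$, so we have an $m$-sampler.

**(a) Typical cost.** Let $p\in S$. The estimates below are uniform in $p$. By Chebyshev's inequality, $|u-p|\le L_1/\sqrt m$ with probability at least $1-\eta/4$. We work on this event.

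For large $m$, the attempt of Lemma 1 with $L_0=2L_1$ is admissible for $u$. Conditions 2 and 3 are the conclusions of that lemma. Condition 1 holds because $H(f(\cdot))/H(\cdot)$ is uniformly continuous and at most $T$. Hence the chosen attempt has $n\le\lceil(T(p)+\varepsilon)m\rceil$. By condition 3, it fails with probability at most $2\eta$. Its draw costs $o(m)$ flips in probability.

Next, $k/n-p$ and $s/m-f(p)$ tend to $0$ in probability. Condition 1 gives

$$nH(p)\ge m\big\{H(f(p))+\varepsilon H(p)/2-o(1)\big\}.$$

Since $I_{\rm in}\ge e^{nH(k/n)}/(n+1)$ and $I_{\rm out}\le e^{mH(s/m)}$, the ratio $I_{\rm out}/I_{\rm in}$ tends to $0$ in probability. Thus Stage 3 needs a draw with probability $o(1)$.

Altogether, $N\le(T(p)+3\varepsilon)m$ except with probability $\frac94\eta+o(1)$.

**(b) Tail.** Let $T(p)\le B$. We claim that $\Lambda_{U^{(j)}}(p)\le\sqrt{n_j}/4$ for every $j$. The case $j=1$ is (8). For the induction step, Lemma 2 with $\eta=\frac12$ gives

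$$\Lambda_{U^{(j+1)}}(p)\le8C_1\big(\tfrac14+\sqrt2\big)\sqrt{n_j}\le16C_1\sqrt{n_j}\le\sqrt{n_{j+1}}/4.$$

By Lemma 3, each round succeeds with conditional probability at least $c_0=e^{-12}$. The fallback is therefore used with probability at most $(1-c_0)^m$.

The first $j$ rounds have total length at most $C\eta^{-6}\Gamma^{2j}m$, and a further round is run with probability at most $(1-c_0)^j$. Take the largest $j\geq0$ for which this bound on the length is at most $zm/2$. It follows that the rounds have total length above $zm/2$ with probability at most $C(\eta^6z)^{-c}$, for some $c\in(0,1]$. If no such $j$ exists, this estimate holds trivially after enlarging $C$.

The remaining flips outside the fallback belong to Stage 1, the draws of the rounds, and Stage 3. Their expected number is at most $Cm$, so they exceed $zm/2$ with probability at most $C/z$. Adding the three estimates proves (b). ∎

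### B.2 Stream-Level Analysis (Proof of Theorem 3(b) and (d))

**Lemma 4.** *For $B\ge1$ and $\delta\in(0,1]$, there is a factory with the following property. For every regular $S$ with $T\le B$ on $S$, and for all large $M$,*

$$\sup_{p\in S}\ \mathbb P_p\big(N_M>(T(p)+\delta)M\big)\le\delta.$$

*Proof.* Put $\varepsilon=\delta/(B+10)$ and $\eta=k^{-2}$, where $k$ is a large integer chosen below. Use the samplers of Theorem 1 with the following block sizes. Block $0$ has size $s_1=1$. Block $i\ge1$ has size $m_i=\lceil\varepsilon s_i\rceil$, and $s_{i+1}=s_i+m_i$.

Given $M$, define $I$ by $s_I<M\le s_{I+1}$. Then $N_M$ is at most the cost of blocks $0,\dots,I$. Fix a large $i_0$ and split these blocks into three groups.

- *The last $k$ blocks.* For large $M$, Theorem 1(a) applies to each of them. Except with probability $3/k$, they cost at most $(T(p)+3\varepsilon)\{(1+\varepsilon)M+1\}$.

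- *The blocks $i=I-l$ with $l\ge k$ and $i\ge i_0$.* Here $m_i\le s_i\le(1+\varepsilon)^{-l}M$. Apply Theorem 1(b) with $z=(1+\varepsilon)^{l/2}$. These blocks cost at most $M\sum_{l\ge k}(1+\varepsilon)^{-l/2}$, except with probability
$$Ck^{12}\sum_{l\ge k}(1+\varepsilon)^{-cl/2}+\sum_{i\ge i_0}e^{-cm_i}.$$

- *The blocks $i<i_0$.* By tightness, they cost at most $\varepsilon M$, except with probability $o(1)$ as $M\to\infty$.

Choose $k$ and $i_0$ so that the second cost is at most $\varepsilon M$ and the first two exceptional probabilities sum to at most $\delta/2$. This choice does not depend on $S$. For large $M$, the total cost is then at most $\{T(p)+(B+7)\varepsilon\}M$ with probability at least $1-\delta$. ∎

**Part (b).** Apply Lemma 4 with $B=\max\{1,1/\varepsilon\}$. If $T(p)>B$, then $R^\star(p)<\varepsilon$ and there is nothing to prove. Otherwise $\{p\}$ is regular at every flat point $p$. For any $M$,

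$$\mathbb E_pM_n\ge M\,\mathbb P_p(N_M\le n).\tag{9}$$

Taking $M=\lfloor n/(T(p)+\delta)\rfloor$ gives $\underline R(p)\ge(1-\delta)/(T(p)+\delta)$. The entropy term bounds $T$ away from $0$ on $J$, so one small $\delta$ works for all these $p$. ∎

**Part (d).** Where $T(p)=\infty$, every factory has rate $0$ by part (a).

Stepanov's theorem [4, Theorem 3.1.9] states that a function is differentiable at almost every point where its difference quotients stay bounded. By (7), $f$ is therefore flat at almost every point of $\{T<\infty\}$. Apply Egorov's theorem to the Borel functions $\beta(\cdot,2^{-j})$, and note that $\beta(p,r)\le2\beta(p,2^{-j})$ for $2^{-j-1}<r\le2^{-j}$. This yields regular sets $S_1\subset S_2\subset\cdots$ that cover almost all of $\{T<\infty\}$. If $f\in C^1$, take $S_l=J$ for all $l$.

Let $F_l$ be the factory of Lemma 4 with $\delta=1/l$ and $B\ge\sup_{S_l}T$. Suppose its guarantee on $S_l$ holds for $M\ge K_l$. In phase $l$, run $F_l$ on fresh flips and keep its first $G_l$ outputs. By tightness, we can choose $G_l$ inductively so that

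- $G_l\ge\max\{K_l,\ lK_{l+1}\}$;
- for all $p\in J$, the earlier phases cost more than $G_l/l$ flips with probability at most $1/l$.

Let $M=G_1+\dots+G_l+M'$ with $0<M'\le G_{l+1}$, and let $p\in S_l$. With probability at least $1-3/l$,

$$N_M\le\frac{G_l}l+\Big(T(p)+\frac1l\Big)\big(G_l+\max\{M',K_{l+1}\}\big)\le\Big\{\frac1l+\Big(T(p)+\frac1l\Big)\Big(1+\frac1l\Big)\Big\}M.$$

As $M\to\infty$, so does $l$. By (9), $\underline R(p)\ge R^\star(p)$ on $\bigcup_lS_l$. Part (a) supplies the matching upper bound. ∎

## Appendix C: Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 1

Here constants may also depend on $\varepsilon$. Every $o(1)$ is as $m\to\infty$, uniformly in $p\in S$. Let $n=\lceil(T(p)+\varepsilon)m\rceil$, so that $\varepsilon m\le n\le(B+2)m$. Put $\sigma^2=p(1-p)$ and $\varsigma^2=f(p)(1-f(p))$. We use the standardized variables

$$x=\frac{k-np}{\sigma\sqrt n},\quad y=\frac{s-mf(p)}{\varsigma\sqrt m},\quad h=\frac{\sqrt n\,(p'-p)}{\sigma},\quad g_m(h)=\frac{\sqrt m\,(f(p')-f(p))}{\varsigma}.\tag{10}$$

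Only values of $h$ with $p'\in J$ are considered.

**The slope.** For large $m$, some $h_0\in\{1,-1\}$ corresponds to a point $p_0\in J$. Put $\rho=g_m(h_0)/h_0$, which is bounded by (7). By flatness, $g_m$ is within $o(1)$ of a linear function on any fixed bounded range.  Evaluating at $h_0$ identifies the slope, so

$$g_m(h)=\rho h+o(1)\quad\text{uniformly for bounded }h.\tag{11}$$

Taylor expansion gives $nD(p\|p_0)=\frac12+o(1)$ and $mD(f(p)\|f(p_0))=\frac12\rho^2+o(1)$. By (4),

$$\rho^2\le\frac{T(p)\,m}n+o(1)\le\frac B{B+\varepsilon}+o(1).$$

Thus $1-\rho^2$ is bounded away from $0$.

**The attempt.** Let $\varphi_v$ be the centered normal density with variance $v$, and let $L$ be a constant chosen below. On seeing $k$ heads, return $s$ with probability

$$K(k,s)=\frac{1-\frac32\eta}{\varsigma\sqrt m}\ \varphi_{1-\rho^2}(y-\rho x)\ \mathbf 1\{|x|\le L,\ |y|\le L\}.$$

The sum over $s$ is a Riemann sum. It is at most $1-\frac32\eta+o(1)$, so the attempt is well defined for large $m$.

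**Nearby biases.** Fix any $h_*<\infty$. By the local de Moivre–Laplace theorem and (11), uniformly for $|h|\le h_*$ and $|x|,|y|\le L$,

$$\mathrm{Bin}_{n,p'}(k)=\frac{1+o(1)}{\sigma\sqrt n}\,\varphi_1(x-h),\qquad Q_{p'}(s)=\frac{1+o(1)}{\varsigma\sqrt m}\,\varphi_1(y-\rho h).$$

Summing over $k$ gives, for $|y|\le L$,

$$A_{p'}(s)=\frac{1-\frac32\eta+o(1)}{\varsigma\sqrt m}\int_{-L}^L\varphi_1(x-h)\,\varphi_{1-\rho^2}(y-\rho x)\,dx.\tag{12}$$

Over the whole line, the integral equals $\varphi_1(y-\rho h)$. Also $A_{p'}(s)=0$ when $|y|>L$. Hence, for large $m$,

$$A_{p'}(s)\le(1-\eta)Q_{p'}(s)\qquad\text{for all }s\text{ and all }|h|\le h_*.\tag{13}$$

Summing (12) over $s$ gives

$$|A_{p'}|=(1-\tfrac32\eta)\,\mathbb P(|X|\le L,\ |Y|\le L)+o(1),$$

where $X\sim\mathcal N(h,1)$ and $Y\sim\mathcal N(\rho h,1)$. The range $|p'-p|\le L_0/\sqrt m$ lies within $|h|\le CL_0$. Choose $L$ so that the probability is at least $1-\eta/4$ on this range. Then $|A_{p'}|\ge1-2\eta$ there, for large $m$.

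**Distant biases.** Let $|x|,|y|\le L$, and let $p'\in J$ be arbitrary. By (1), (7), (4) and (6),

$$\begin{aligned}\Delta\ell-\Delta L_n&\ge nD(p\|p')-mD(f(p)\|f(p'))-CL|h|\\&\ge\varepsilon mD(p\|p')-CL|h|\ \ge\ ch^2-CL|h|.\end{aligned}$$

Choose $h_*$ so that this is nonnegative for $|h|>h_*$. For such $h$, bound (13) at $h=0$ gives

$$A_{p'}(s)=\sum_k\mathrm{Bin}_{n,p}(k)\,K(k,s)\,e^{\Delta L_n}\le A_p(s)\,e^{\Delta\ell}\le(1-\eta)Q_p(s)\,e^{\Delta\ell}=(1-\eta)Q_{p'}(s).$$

Together with (13), this covers all of $J$. ∎

### C.2 Proof of Lemma 2

Fix $p$ with $\Lambda_U(p)<\infty$. For a word $w\in\{0,1\}^n$ with $k$ heads, let $Z(w)=(k-np)/\{p(1-p)\}$ be its score. Hoeffding's lemma gives $\mathbb E_pe^{|Z|/\sqrt n}\le C$.

The log-likelihood is concave in the bias. Hence, for $|t|\le1/\sqrt n$,

$$\frac{\mathbb P_{p+t}(w)}{\mathbb P_p(w)}\le e^{tZ(w)}\le1+\sqrt n\,|t|\,e^{|Z(w)|/\sqrt n},$$

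where the second step uses convexity of the exponential. It follows that

$$A_{p+t}(s)\le A_p(s)+|t|\,\zeta(s)\,U_p(s),\qquad\zeta(s)=\frac{\sqrt n}{U_p(s)}\sum_w\mathbb P_p(w)K(w,s)\,e^{|Z(w)|/\sqrt n}.\tag{14}$$

Note that $\sum_sU_p(s)\zeta(s)\le C\sqrt n$.

Fix $s$ and drop it from the notation. Put $\mu=\lambda_U(p,s)+\zeta(s)+\sqrt n$ and $V=U-A$, so that $\eta U\le V\le U$.

**Case I: $\mu|t|\le\eta/4$.** Here $U_{p+t}\ge U_p(1-2\lambda_U|t|)$, and (14) applies. Therefore

$$V_{p+t}\ge V_p-2\mu|t|\,U_p\ge V_p\big(1-2\mu|t|/\eta\big)\ge V_p\,e^{-4\mu|t|/\eta}.$$

**Case II: $\mu|t|>\eta/4$.** Here $\log(1/\eta)\le1/\eta\le4\mu|t|/\eta^2$. Therefore

$$V_{p+t}\ge\eta\,U_{p+t}\ge V_p\exp\big\{-4\mu|t|/\eta^2-\mu|t|-\mu^2t^2\big\}.$$

**Normalization.** The score has standard deviation at most $C\sqrt n$ throughout $J$, so $p'\mapsto|A_{p'}|$ is $C\sqrt n$-Lipschitz. Since $1-|A_p|\ge\eta$,

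$$1-|A_{p+t}|\le(1-|A_p|)\,e^{C\sqrt n|t|/\eta}.$$

Combining the three estimates gives $\lambda_{U'}(p,s)\le C\mu/\eta^2$. Multiply by $U'_p(s)\le U_p(s)/\eta$ and sum over $s$. ∎

### C.3 Proof of Lemma 3

Read two groups of $n$ flips. Let $u$ be the point of $J$ nearest to the frequency of heads in the first group. Let $v$ be the frequency in the second group. If $|v-u|>2/\sqrt n$, fail. Otherwise return $s$ with probability

$$K_u(s)=\tfrac12e^{-8}\,\min_{p'\in J}\ U_{p'}(s)\,e^{n(p'-u)^2}.$$

Taking $p'=u$ shows that these probabilities sum to at most $1$.

**Domination.** Fix $u$ and $p'\in J$, and put $z=\sqrt n\,|p'-u|$. Hoeffding's inequality gives

$$\mathbb P_{p'}\big(|v-u|\le2/\sqrt n\big)\le e^{-2(z-2)_+^2}\le e^{8-z^2}.$$

So, given $u$, the value $s$ is returned with probability at most $\frac12U_{p'}(s)$. Averaging over $u$ gives $A\le\frac12U$.

**Success.** Suppose $\Lambda_U(p)\le\sqrt n/4$. By Chebyshev's inequality, $u$ and $v$ both lie within $1/\sqrt n$ of $p$ with probability at least $9/16$. By Markov's inequality, the values $s$ with $\lambda_U(p,s)\le\sqrt n/2$ have $U_p$-mass at least $\frac12$.

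For such $u$ and $s$, take any $p'\in J$ and put $z=\sqrt n\,|p'-p|$. Then

$$U_{p'}(s)\,e^{n(p'-u)^2}\ge U_p(s)\exp\big\{(z-1)_+^2-z/2-z^2/4\big\}\ge e^{-2}U_p(s).$$

Hence $|A_p|\ge\frac9{64}e^{-10}\ge e^{-12}$. ∎

## Appendix D: Proofs of Lower Bounds

### D.1 The Cost Threshold (Proof of Theorem 2(a))

Put $n=\lfloor\tau m\rfloor$. At least one of the two terms in (4) exceeds $\tau$.

**Divergence term.** Suppose that $3\gamma=D(f(p)\|f(p'))-\tau D(p\|p')>0$ for some $p'\in J$. Taking $\psi=e^{-\Delta\ell}$ in (3) gives

$$\mathbb E_p\big[e^{\Delta L_n-\Delta\ell};\,N\le n\big]\le\mathbb E_{p'}\,e^{-\Delta\ell}=1.$$

Hence $\mathbb P_p(N\le n,\ \Delta L_n-\Delta\ell\ge\gamma m)\le e^{-\gamma m}$.

Under $\mathbb P_p$, each of $\Delta L_n$ and $\Delta\ell$ is a sum of bounded i.i.d. variables, and $\mathbb E_p[\Delta L_n-\Delta\ell]\ge3\gamma m$. Applying Hoeffding's inequality to each sum gives $\mathbb P_p(\Delta L_n-\Delta\ell<\gamma m)\le2e^{-cm}$.

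**Entropy term.** Suppose that $3\gamma=H(f(p))-\tau H(p)>0$. Let $E_{\rm in}$ be the negative log-probability of the first $n$ flips, and let $E_{\rm out}$ be that of $W$. On $\{N\le n\}$ those flips determine $W$, so $E_{\rm out}\le E_{\rm in}$. But $\mathbb E_p[E_{\rm out}-E_{\rm in}]\ge3\gamma m$. Hoeffding's inequality, applied to each sum, gives $\mathbb P_p(N\le n)\le2e^{-cm}$. ∎

### D.2 Necessity of Flatness (Proof of Theorem 2(b))

Part (a) gives $T(p)\le\tau$, so (7) applies. Suppose that $f$ is not flat at $p$. Then there are radii $r_j\to0$ with $\inf_j\beta(p,r_j)>0$.

Work along $m=\lfloor r_j^{-2}\rfloor$, with $n=\lceil\tau m\rceil$ and the notation (10). Let $X_m$ be the standardized number of heads in the first $n$ flips, and let $Y_m$ be that in the output. Each converges in law to a standard normal under $\mathbb P_p$. Pass to a subsequence along which $(X_m,Y_m)$ converges in law to a pair $(X,Y)$.

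The allowed values of $h$ increase to a set $\mathcal I$. This is the real line, or a closed half-line if $p$ is an endpoint of $J$. Take allowed values $h_m\to h\in\mathcal I$, with corresponding biases $p_m$. By (7), $g_m(h_m)$ is bounded. Let $g$ be any of its limit points, and work along a further subsequence converging to $g$. With $p'=p_m$, we have the following facts.

- Under $\mathbb P_{p_m}$, the variable $Y_m$ converges in law to $\mathcal N(g,1)$.
- Under $\mathbb P_p$, formula (1) gives $\Delta L_n=hX_m-h^2/2+o(1)$ in probability.
- The moments $\mathbb E_pe^{2\Delta L_n}=(1+h_m^2/n)^n$ are bounded. So $e^{\Delta L_n}$ is uniformly integrable, and $\mathbb P_{p_m}(N>n)\to0$ by the Cauchy–Schwarz inequality.

Apply (3) to a bounded continuous function $\psi$ of $Y_m$ and pass to the limit. This gives

$$\mathbb E\big[\psi(Y)\,e^{hX-h^2/2}\big]=\mathbb E\,\psi(Y+g)=\mathbb E\big[\psi(Y)\,e^{gY-g^2/2}\big].$$

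Consequently,

$$\log\mathbb E[e^{hX}\mid Y]=\tfrac12h^2+gY-\tfrac12g^2\qquad\text{almost surely}.\tag{15}$$

The left side does not depend on the further subsequence, so it determines $g=g(h)$. Thus $g_m(h_m)\to g(h)$ whenever $h_m\to h$. Also $g(0)=0$.

Now let $h=\alpha h_1+(1-\alpha)h_2$, with $h_1,h_2\in\mathcal I$ and $\alpha\in(0,1)$. The conditional Hölder inequality and (15) show that

$$\big\{g(h)-\alpha g(h_1)-(1-\alpha)g(h_2)\big\}\,Y$$

is almost surely bounded above by a constant. Since $Y$ is standard normal, the coefficient must vanish. So $g$ is linear.

It follows that $g_m$ converges to a linear function uniformly on bounded sets of allowed values. The range $|p'-p|\le r_j$ corresponds to bounded $h$, and $m^{-1/2}\sim r_j$. Undoing the scaling gives $\beta(p,r_j)\to0$ along the subsequence, a contradiction. ∎

### D.3 Stream-Level Lower Bounds (Proof of Theorem 3(a) and (c))

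**Part (a).** Let $0<\tau<T(p)$. For $m\ge n/\tau$, Theorem 2(a) gives

$$\mathbb P_p(M_n\ge m)\le\mathbb P_p(N_m\le\tau m)\le3e^{-cm}.$$

Summing over these $m$ shows that $\mathbb E_p(M_n-n/\tau)_+$ is bounded in $n$. Letting $\tau\uparrow T(p)$ gives

$$\mathbb E_p\big(M_n/n-R^\star(p)\big)_+\to0.\tag{16}$$

In particular, $\overline R(p)\le R^\star(p)$. ∎

**Part (c).** Suppose that $R^\star(p)>0$ and that, for each $\varepsilon>0$, some factory has $\underline R(p)\ge R^\star(p)-\varepsilon$. By (16), this factory satisfies

$$\limsup_{n\to\infty}\ \mathbb E_p\big(R^\star(p)-M_n/n\big)_+\le\varepsilon.$$

Take $n=\lceil2T(p)m\rceil$. If $N_m>n$, then $M_n<m\le R^\star(p)\,n/2$. Markov's inequality gives

$$\limsup_{m\to\infty}\ \mathbb P_p(N_m>n)\le2\varepsilon\,T(p).$$

Now let $\varepsilon$ decrease to $0$ sufficiently slowly as $m$ grows. We obtain a sequence of $m$-samplers with $\mathbb P_p\big(N\le(2T(p)+1)m\big)\to1$. By Theorem 2(b), $f$ is flat at $p$. This is the contrapositive of (c). ∎
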